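# Stateless Q-learning can select only iteratively dominated actions

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C72, C73, D83, L41

*Keywords:* Q-learning, stochastic stability, iterated dominance, algorithmic collusion

**Abstract.** I extend an arbitrary finite two-player game by two actions per player, all removed by iterated strict dominance (allowing domination by mixed strategies). As experimentation vanishes, stateless, undiscounted Q-learners play only the added actions in the long run. One extension works for all learning rates up to 1/2 and for every common experimentation rule governed monotonically by the gap to the highest Q-value, including greedy and logit. Both players then earn more than any payoff of the original game. A second extension, in which only one player gains, works for any two such rules and a common learning rate up to 1/2.

## 1. Introduction

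A stateless Q-learner keeps one payoff estimate per action and usually plays an action with the highest estimate. Dolgopolov (2024) determines what two such learners do in a prisoner's dilemma when they rarely experiment. With greedy (uniform) experimentation they defect. With logit experimentation they may cooperate, but a low enough learning rate restores defection. His analysis rests on a *central state*, which can be reached from every recurrent state by least-cost transitions, and he suggests that such states are typical of dominance-solvable games.

One might hope that slow learning and a well-chosen experimentation rule lead to equilibrium in all dominance-solvable games. In this paper, I show that no rule in a large class achieves this. The class consists of the *gap-based* rules, under which the cost of trying an action is a nondecreasing function of how far its Q-value lies below the highest one. No continuity or growth condition is imposed.

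Take any finite two-player game. I add two actions for each player, all of which are iteratively strictly dominated, two of them by mixed strategies. The rationalizable actions and the Nash and correlated equilibria are therefore unchanged. Yet the long-run probability of every original action tends to zero with the noise (Proposition 2). The same game works for every common gap-based rule and all learning rates in $(0,1/2]$, and both players earn more than the original game allows. A variant covers players with arbitrary different gap-based rules and a common learning rate in this range. The smallest examples have three actions per player.

Two other features of the prisoner's dilemma also fail to extend. At low learning rates there may be no central state (Corollary 2). The exponent of the time needed to learn the equilibrium, which in the prisoner's dilemma does not depend on the learning rate $\alpha$, can be of order $1/\alpha$ (Corollary 3).

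## 2. Literature

Waltman and Kaymak (2007, 2008) and Dolgopolov (2024) obtain cooperation from logit learners whose learning rate is high enough. Xu and Zhao (2026) extend the greedy result to a class of Bertrand-style games with discounting, where only the Nash state is stochastically stable. They leave logit experimentation aside. Liu et al. (2026) obtain cooperation under vanishing greedy experimentation by giving the players memory. Banchio and Mantegazza (2022) find cooperative cycles without memory in a different limit, with fixed experimentation and a vanishing learning rate. The failure of equilibrium established here needs no memory, survives vanishing experimentation, and is uniform over rules and low learning rates.

Other learning procedures do have guarantees. Marden et al. (2009) give payoff-based rules that find equilibria in weakly acyclic games, and Nisan and Zerah (2026) identify a class of learners that respect iterated pure dominance. For evolutionary dynamics, Hofbauer and Weibull (1996) and Hofbauer and Sandholm (2011) construct games, adapted to the dynamic, in which dominated strategies survive. The idea of changing a long-run prediction by adding dominated strategies appears in Myatt and Wallace (2000) and Kim and Wong (2010). There the added strategies decide which equilibrium is selected. Here they are selected themselves.

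The proof uses several earlier ideas. The attraction of value-based learners to safe actions goes back to Sarin and Vahid (1999) and Denrell and March (2001). Both Dolgopolov (2024) and Xu and Zhao (2026) use the fact that a greedy learner abandons an action only after its value has fallen. Lemma 2 plays the role of the "getting closer" lemmas of Newton and Sawa (2015) and Dolgopolov (2024). The final comparison of entry and exit costs is in the spirit of Ellison (2000).

Section 3 sets up the model and section 4 gives the construction. Section 5 applies it to the prisoner's dilemma. Section 6 discusses convergence time and the scope of the results.

## 3. Preliminaries

I use the learning model of Dolgopolov (2024), without requiring the game to be symmetric. A state $g$ specifies a value $Q_i^y(g)$ for every player $i\in\{1,2\}$ and each of her actions $y$. This value lies between the lowest and highest payoff of $y$, on a finite grid that contains all payoffs.

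### 3.1. Unperturbed dynamics

Player $i$ has a learning rate $\alpha_i\in(0,1/2]$. When she plays an action with value $q$ and receives $u$, only that value is updated. The update is deterministic. The new value $q'$ lies between $q$ and $u$, differs from $q$ unless $q=u$, and satisfies

$$
\big|q'-\big((1-\alpha_i)q+\alpha_i u\big)\big|\le\epsilon,\qquad \epsilon\le\tfrac1{10}\min\{\alpha_1,\alpha_2\}. \tag{1}
$$

Q-learning on a grid of mesh $\epsilon$, rounded towards the payoff, has these properties. They are maintained throughout.

The *gap* of an action is $\gamma_i^y(g)=\max_{y'}Q_i^{y'}(g)-Q_i^y(g)$. An action with zero gap is *greedy*. In the unperturbed dynamic $P_0$, the players independently randomize with full support over their greedy actions.

### 3.2. Perturbed dynamics

In the perturbed dynamic $P_\eta$, the players choose independently, and player $i$ takes $y$ with probability $p_i^\eta(y\mid g)>0$.

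**Assumption 1** (Gap-based experimentation). *As $\eta\to0$, the choice probabilities converge to those of $P_0$, and*

$$
-\eta\log p_i^\eta(y\mid g)\longrightarrow\psi_i\big(\gamma_i^y(g)\big),
$$

*where $\psi_i:[0,\infty)\to[0,\infty)$ is nondecreasing, $\psi_i(0)=0$, and $\psi_i(\gamma)>0$ for $\gamma>0$.*

This assumption is also maintained throughout. The greedy rule has $\psi_i(\gamma)=k_i$ for $\gamma>0$, and the logit rule has $\psi_i(\gamma)=\gamma/k_i$. Any admissible $\psi_i$ arises from choice weights $e^{-\psi_i(\gamma)/\eta}$.

The *cost* of an action is $\psi_i$ evaluated at its gap. Costs add over players and periods. Let

$$
\kappa=\min\{\psi_1(2),\psi_2(2)\}>0 .
$$

I write $f\lesssim h$ if $\limsup_{\eta\to0}\eta\log(f/h)\le0$. Thus a given path of cost $c$ has probability $\gtrsim e^{-c/\eta}$.

Playing each profile in turn for sufficiently many periods takes all states to the same state. Hence $P_\eta$ has a unique stationary distribution $\mu_\eta$. A state is *stochastically stable* if its mass under $\mu_\eta$ does not tend to zero as $\eta\to0$.

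## 4. General results

### 4.1. The extended game

Let $\Gamma$ be a finite two-player game with action sets $A_1,A_2$ and payoffs rescaled to lie in $[1,2]$. I call its actions *original*. Fix $r\ge0$ and put

$$
s=\max\{\#A_1,\#A_2\},\qquad L=10^{2s+3},\qquad H=L+r .
$$

The game $\Gamma_r$ gives player 1 two more actions, $O$ and $R$, and player 2 two more actions, $D$ and $M$:

| | $D$ | $M$ | $b\in A_2$ |
|---|---|---|---|
| $O$ | $r,\ 3H$ | $r,\ 8H$ | $0,\ -L$ |
| $R$ | $-L,\ 0$ | $200H,\ -1$ | $-1,\ 2$ |
| $a\in A_1$ | $-L,\ 0$ | $-L,\ 0$ | $\Gamma(a,b)$ |

One may think of player 1 as staying out of a market ($O$) or raiding it ($R$), and of player 2 as deterring raids ($D$) or acting as a monopolist ($M$). The payoffs do not depend on the learning rates or the experimentation rules.

**Remark 1.** *Iterated strict dominance removes $D,O,M,R$, in this order, and leaves $\Gamma$.*

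**Proof.** Fix $a\in A_1$ and $b\in A_2$. The mixture $\frac12M+\frac12b$ earns at least $3.5H$ against $O$ and at least $\frac12$ otherwise, so it dominates $D$. Next, $\frac13R+\frac23a$ earns more than $r$ against $M$ and at least $\frac13$ against $A_2$, so it dominates $O$. Then $b$ dominates $M$, and finally $a$ dominates $R$. □

In every state $Q_1^O\ge0$ and $Q_2^D\ge0$. Consequently, an action with a negative value is never greedy.

### 4.2. Recurrent classes (unperturbed process)

A profile is *at rest* in a state if both of its actions are greedy and their values equal their payoffs at that profile. I speak of a *$D$-state*, an *$M$-state* or a *$\Gamma$-state* when the profile at rest is $(O,D)$, is $(O,M)$, or belongs to $A_1\times A_2$. These cases are distinguished by player 2's highest value. The $D$-states and $M$-states are called *settled*.

Under *inertial play*, a player repeats her previous action while it is greedy, and otherwise takes her first greedy action in some fixed order. Inertial play has zero cost. A *run* is a maximal stretch of inertial play in which a player uses the same action.

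**Lemma 1.** *Every run that ends strictly lowers the value of its action. From any state, inertial play comes to rest after finitely many periods in a settled state or a $\Gamma$-state.*

The proofs of all lemmas are in Appendix A.

A *move* from a settled state consists of one period in which exactly one player deviates from the profile at rest, followed by inertial play until it comes to rest. The deviation and the move are *cheap* if the gap of the deviating action is less than $H$. A zero gap is allowed.

**Lemma 2.** *No nonempty sequence of cheap moves through settled states returns to its starting state.*

This is the main property of the construction. Cheap moves may take player 2 from $D$ to $M$, and may then start a raid. But the raid is so profitable that it lasts until player 2's estimate of $M$ has collapsed. Once she is back at $D$, trying $M$ is no longer cheap.

**Proposition 1.** *Every recurrent class of $P_0$ in $\Gamma_r$ either contains a $\Gamma$-state or consists of one settled state with a unique greedy profile.*

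**Proof.** Suppose the class contains no $\Gamma$-state. By Lemma 1 it contains a settled state. Make moves with zero gap for as long as one is available. They have zero cost, so they end in settled states of the same class. By Lemma 2 the procedure stops. The last state has a unique greedy profile, which is at rest, so it is absorbing. □

### 4.3. Stochastically stable states (perturbed process)

I consider two cases.

**Assumption 2.** *One of the following holds:*

*(i) $\psi_1=\psi_2$, with any $r\ge0$ and any $\alpha_1,\alpha_2\in(0,1/2]$;*

*(ii) $r=0$ and $\alpha_1\le\alpha_2\le 1/2$, with any $\psi_1,\psi_2$.*

Player 1's pessimism about the original game is measured by

$$
x(g)=-\max_{a\in A_1}Q_1^a(g).
$$

A state is *dormant* if $x(g)>0$. No original action of player 1 is greedy in a dormant state. Let $Z$ be the set of states with $x(g)=L$, the largest possible value. A *contact* is a period in which the profile belongs to $A_1\times A_2$. Only a contact can raise the value of an action in $A_1$.

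The next lemma says that player 1 is much more likely to become fully pessimistic than to see a single good payoff from an original action.

**Lemma 3.** *Under Assumption 2, the probability that a contact occurs before the process reaches $Z$, starting from a dormant state $g\notin Z$, is*

$$
\lesssim\exp\big(-\min\{\kappa,\psi_1(x(g))\}/\eta\big).
$$

*In particular, it tends to zero, and it is $\lesssim e^{-\kappa/\eta}$ if $x(g)\ge2$.*

A slow learner needs many contacts to change her mind, and each of them pays this cost again.

**Lemma 4.** *Under Assumption 2, the probability of reaching a non-dormant state before returning to $Z$, starting from any state in $Z$, is $\lesssim\exp\big(-(2s+3)\kappa/(\alpha_1\eta)\big)$.*

The opposite transition is cheaper.

**Lemma 5.** *Under Assumption 2, every $\Gamma$-state has a path to a dormant state with cost at most $(2s+2)\kappa/\alpha_1$.*

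The two bounds depend on the algorithms only through the same factor $\kappa/\alpha_1$. This is why one game suffices for all of them.

**Proposition 2.** *Let $\Gamma$ be any finite two-player game, and let Assumptions 1 and 2 hold. Every stochastically stable state of $\Gamma_r$ is settled and has a unique greedy profile. Hence the stationary probability that $(O,D)$ or $(O,M)$ is played tends to one as $\eta\to0$.*

**Proof.** Fix a $\Gamma$-state $g$, which is not dormant. Let $T_g$ and $T_Z$ be the first positive times at which the process visits $g$ and $Z$. The set $Z$ is accessible from every state. Stationarity of the chain observed only on $\{g\}\cup Z$ gives

$$
\mu_\eta(g)\,\Pr\nolimits_g(T_Z<T_g)=\sum_{z\in Z}\mu_\eta(z)\,\Pr\nolimits_z(T_g<T_Z). \tag{2}
$$

Take the path in Lemma 5 from its last visit to $g$ onwards. By Lemma 3, from the end of this path the process reaches $Z$ through dormant states with probability tending to one. Therefore

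$$
\Pr\nolimits_g(T_Z<T_g)\gtrsim\exp\big(-(2s+2)\kappa/(\alpha_1\eta)\big).
$$

Lemma 4 bounds the right side of (2). It follows that

$$
\mu_\eta(g)\lesssim e^{-\kappa/(\alpha_1\eta)} .
$$

Every limit point of $\mu_\eta$ is stationary for $P_0$, so its support is a union of recurrent classes. None of these classes contains a $\Gamma$-state, and Proposition 1 completes the proof. □

In the limit, player 1 earns $r$ and player 2 earns at least $3H$. In case (i) with $r>2$, both payoffs exceed everything available in $\Gamma$. In case (ii), joint profit exceeds everything available in $\Gamma$, but player 1 is excluded and earns zero.

## 5. Prisoner's dilemma

Let $\Gamma$ be a prisoner's dilemma with actions $C,N$ and payoffs $2\ge\pi_{NC}>\pi_{CC}>\pi_{NN}>\pi_{CN}\ge1$. Then $\Gamma_r$ is a $4\times4$ game whose only rationalizable profile is $(N,N)$. If $\Gamma$ is reduced to the single profile $(N,N)$, the same is true of a $3\times3$ game. Proposition 2 gives the following.

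**Corollary 1.** *In either game, let $r=3$ and let the players share a gap-based rule. For all $\alpha_1,\alpha_2\in(0,1/2]$, the stationary probability that anyone plays $N$ tends to zero as $\eta\to0$, and both players' limiting payoffs exceed $\pi_{NC}$. With $r=0$, the conclusion about $N$ holds for any two gap-based rules and any common learning rate in $(0,1/2]$.*

Thus neither greedy experimentation nor slow learning, the two sufficient conditions for defection in Dolgopolov (2024, Proposition 3(i) and Corollary 5), remains sufficient when iteratively dominated actions are added.

His method also reaches a limit here. A *least-cost transition* from a state is a cheapest transition to a different state. A recurrent state is *central* if it can be reached from every other recurrent state by least-cost transitions.

**Corollary 2.** *Let $\Gamma$ be a prisoner's dilemma and let $\alpha_i(L+3)<\pi_{NN}-\pi_{CN}$ for both players. For every $r\ge0$ and any gap-based rules, $\Gamma_r$ has no central state.*

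**Proof.** Let $g^*$ be the absorbing state in which every action's value is its payoff against $N$. A deviation by one player leaves her own values unchanged. It changes the opponent's value of $N$, but lowers it by at most $\alpha_i(L+3)$, where $i$ is the opponent. So $(N,N)$ remains the unique greedy profile and play returns to $g^*$. A joint deviation costs strictly more than either of its parts. Hence no other recurrent state can be reached from $g^*$ by least-cost transitions, and only $g^*$ could be central.

There are dormant recurrent states, since $P_0$ never leaves $Z$. Leaving the dormant states requires a contact, which has positive cost. At a non-absorbing state the least cost is zero. An absorbing dormant state is settled by Proposition 1. There a contact costs strictly more than player 1's deviation alone, which already changes player 2's value. So least-cost transitions never lead from a dormant state to $g^*$. □

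## 6. Discussion

### 6.1. Convergence time

Let $\tau$ be the first time at which the state is not dormant. No original action of player 1 can be greedy before $\tau$.

**Corollary 3.** *Under Assumptions 1 and 2, from every dormant state of $\Gamma_r$,*

$$
\exp\Big(\frac{(2s+3)\kappa}{\alpha_1\eta}\Big)\ \lesssim\ \mathbb E\,\tau\ \lesssim\ \exp\Big(\frac{2L\,[\psi_1(201H)+\psi_2(201H)]}{\alpha_1\eta}\Big).
$$

**Proof.** By Lemma 3, the process reaches $Z$ before $\tau$ with probability tending to one. Each return to $Z$ takes at least one period, so Lemma 4 gives the lower bound. For the upper bound, repeat a fixed original profile. Player 1's value rises by at least $0.9\alpha_1$ per period while it is negative, so at most $2L/\alpha_1$ periods are needed from any state. No gap exceeds $201H$, and the attempt can be repeated until it succeeds. □

For fixed rules, the exponent is therefore of exact order $1/\alpha_1$. In the prisoner's dilemma itself, the corresponding bound for learning to defect is independent of the learning rate (Dolgopolov, 2024, section 6.2).

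### 6.2. Scope

The first two eliminations in Remark 1 use mixed strategies, whereas the dominance argument in Dolgopolov (2024) uses pure ones. The game $\Gamma_r$ is also asymmetric even when $\Gamma$ is symmetric. I do not know whether an equally uniform example exists among symmetric games or among games solvable by pure dominance.

Assumption 1 excludes costs that depend on more than the gap, such as costs that respond to the level of the Q-values. Unrestricted state-dependent noise can select any recurrent class (Bergin and Lipman, 1996), so some restriction is needed. Learning rates above $1/2$ and discounted updates are not covered.

Finally, the noise vanishes at a fixed learning rate, and the large payoffs are chosen to make the argument uniform. The results rule out a general guarantee. They do not estimate how often this behavior arises in a particular market.

## 7. Conclusion

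Rare experimentation and slow learning lead stateless Q-learners to equilibrium in a prisoner's dilemma. No gap-based experimentation rule extends this conclusion to all $3\times3$ games solvable by iterated strict dominance. An equilibrium action may pay well only against behavior that the opponent shows briefly. The learner then samples it mostly at the wrong times, and slower learning increases the number of well-timed experiments she needs.

## Appendix A. Remaining proofs

**Proof of Lemma 1.** At the start of a run, its action has a value at least as high as all the player's other values. Those values are constant during the run, and the run ends only when its action falls strictly below one of them. This proves the first claim.

An action's value changes only during its own runs, and the grid is finite, so only finitely many runs end. Eventually one profile is repeated, and its values reach its payoffs in finitely many periods. Both payoffs are nonnegative because both actions are greedy. The only such profiles are $(O,D)$, $(O,M)$ and those in $A_1\times A_2$. □

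**Proof of Lemma 2.** Suppose there is a cycle of cheap moves through settled states. I omit player subscripts on the values of $O,R,D,M$.

*Step 1: no original action is played on the cycle.* At a settled state, an action in $A_2$ has gap at least $3H-2$, so deviating to it is not cheap. A cheap deviation to $a\in A_1$ has $Q_1^a>r-H=-L$ and receives $-L$, so it strictly lowers $Q_1^a$. Every run of an original action ends, since each move ends in a settled state, and so it also strictly lowers the action's value. Such a value could never be restored.

Thus only $O,R,D,M$ are played, and $Q^O=r$ throughout. Once player 1 chooses $O$ during inertial play, she keeps it. Player 2 then keeps her current action too, because both $D$ and $M$ earn their highest payoff against $O$.

*Step 2: moves from a $D$-state.* A deviation to $M$ strictly raises $Q^M$. A cheap deviation to $R$ strictly lowers $Q^R$, which is then below $r$. In both cases player 1 plays $O$ for the rest of the move. If the move ends in a $D$-state, neither $M$ nor $R$ is played after the deviation, so $Q^M-Q^R$ strictly increases. The cycle therefore contains an $M$-state.

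Now consider a $D$-state with $Q^M<H$. Deviating to $M$ is not cheap. After a deviation to $R$, (1) gives $Q^D\ge 3H/2-\epsilon>H$, so the move ends in a $D$-state with the same $Q^M$. The cycle could never get from such a state to an $M$-state. Hence

$$
\text{every } D\text{-state on the cycle has } Q^M\ge H. \tag{3}
$$

*Step 3: moves from an $M$-state.* The gap of $D$ is at least $5H$, so the deviation is to $R$. It strictly raises $Q^R$ and leaves $Q^M\ge4H-1>Q^D$. If $Q^R$ is still below $r$, the move ends in an $M$-state with the same $Q^D$ and a higher $Q^R$.

Otherwise player 1 starts a run of $R$, and its first period is a play of $(R,M)$. The run ends when $Q^R<r$, which a play of $(R,M)$ cannot cause. So the last play of $(R,M)$ in the run is followed by $\ell\ge1$ plays of $(R,D)$. I claim that $Q^M<H$ when the run ends.

Suppose instead that $Q^M\ge H$ during these $\ell$ plays. Let $d\le3H$ be the value of $D$ at the last play of $(R,M)$. Since $M$ was greedy then, afterwards

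$$
Q^M\ge(1-\alpha_2)d-\alpha_2-\epsilon\ge d-4\alpha_2H .
$$

Each play of $(R,D)$ starts with $Q^D\ge Q^M\ge H$ and so lowers $Q^D$ by at least $0.9\alpha_2H$. As $D$ is greedy at the last of them, $0.9(\ell-1)\le4$. Thus $\ell\le5$.

Put $v=Q^R-r$. After the last play of $(R,M)$,

$$
v\ge\alpha_1(200H-r)-\epsilon\ge198\,\alpha_1H .
$$

A play of $(R,D)$ takes $v\ge0$ to at least $(1-\alpha_1)v-\alpha_1H-\epsilon\ge v/2-2\alpha_1H$. After at most five such plays,

$$
v\ge\big(\tfrac{198}{32}-4\big)\alpha_1H>0 .
$$

Then the run has not ended, a contradiction. This proves the claim.

After the run, player 1 plays $O$. If the move ended in a $D$-state, $M$ would not be played again, and the claim would contradict (3). So it ends in an $M$-state. At least one run of $D$ has occurred and all its runs have ended, so $Q^D$ is strictly lower by Lemma 1.

The cycle therefore consists only of $M$-states, and every move increases $(-Q^D,Q^R)$ lexicographically. This is impossible. □

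**Proof of Lemma 3.** Write $x=x(g)\in(0,L)$ and choose $a^*\in A_1$ with value $-x$. Call a period a *success* if $a^*$ is played against $D$ or $M$.

It suffices to prove the bound for the event that a contact precedes the first success. Indeed, without a contact no value on $A_1$ rises, and a success strictly lowers one of them. Choosing $a^*$ anew after each success, the process reaches $Z$ after a bounded number of successes, and $x$ does not decrease along the way. A union bound then gives the lemma.

Until the first success or contact, $x$ is constant. Call a period *idle* if the state is settled and its profile at rest is played. Idle periods do not change the state, and I count only the other periods. Set

$$
c^*=\begin{cases}\psi_1(r+x)&\text{in case (i)},\\ \min\{\kappa,\psi_1(x)\}&\text{in case (ii)}.\end{cases}
$$

*Probability of a success.* From any state that can occur before the first success or contact, consider the following sequence.

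1. Inertial play continues until it comes to rest.
2. While some deviation has cost below $c^*$, a move is made with a deviation of least cost.
3. Player 1 deviates to $a^*$.

At a settled state, every action in $A_1$ costs at least $\psi_1(r+x)\ge c^*$. No such action is therefore played in stages 1 and 2, and all states of rest in the sequence are settled. A deviation of cost below $c^*$ has gap below $r+x<H$ in case (i), and below $2$ in case (ii). So it is cheap. By Lemmas 1 and 2, the sequence has at most $K$ periods, where $K$ is independent of $\eta$ and of the starting state. None of these periods is idle.

Condition each period on not being idle. A prescribed greedy profile has probability $\gtrsim1$. So does a prescribed deviation of least cost, because its probability has the same exponential order as that of a non-idle period. In stage 3 all deviations cost at least $c^*$, and $a^*$ costs $\psi_1(r+x)$. Thus the next $K$ non-idle periods bring a success before any contact with probability

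$$
\gtrsim p:=\exp\big(-[\psi_1(r+x)-c^*]/\eta\big).
$$

*Probability of a contact.* Since $Q_1^O\ge0$, every action in $A_1$ has gap at least $x$. In any period, player 1 therefore chooses from $A_1$ with probability

$$
\lesssim q:=\exp\big(-\psi_1(x)/\eta\big).
$$

This also bounds the probability of a contact conditional on a non-idle period. At a state that is not settled, the conditioning is vacuous. At a settled state, a choice from $A_2$ already makes the period non-idle, and the players choose independently.

*Comparison.* Divide the non-idle periods into blocks of length $K$. Given that neither event has occurred so far, a block brings a success first with probability $\gtrsim p$ and a contact first with probability $\lesssim q$. Overall, a contact comes first with probability $\lesssim q/p$. The exponent $\psi_1(x)-\psi_1(r+x)+c^*$ equals $\psi_1(x)$ in case (i) and $\min\{\kappa,\psi_1(x)\}$ in case (ii). □

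**Proof of Lemma 4.** A contact pays at most $2$. By (1), a contact at a dormant state changes $x$ to some $x'$ with

$$
x'+2\ge(1-\alpha_1)(x+2)-\epsilon\ge(1-1.1\alpha_1)(x+2)\ge e^{-2\alpha_1}(x+2),
$$

where the last inequality uses $\alpha_1\le1/2$. Other periods do not lower $x$.

Let $n=\lceil(2s+3)/\alpha_1\rceil$ and start in $Z$. By induction, after $j\le n-1$ contacts,

$$
x+2\ge Le^{-2\alpha_1j}\ge(10/e^2)^{2s+3}>4 .
$$

Reaching a non-dormant state before returning to $Z$ thus requires at least $n$ contacts, and $x\ge2$ until the $n$-th of them.

The first period must be a contact, since otherwise the state remains in $Z$. This has probability $\lesssim e^{-\kappa/\eta}$. By Lemma 3 and the strong Markov property, each of the next $n-1$ contacts precedes the return to $Z$ with conditional probability $\lesssim e^{-\kappa/\eta}$. The product is $\lesssim e^{-n\kappa/\eta}$. □

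**Proof of Lemma 5.** At a $\Gamma$-state all values are at most $2$. Two counts follow from (1) and $\alpha_i\le1/2$. An action of player $i$ with value at most $2$ becomes negative after at most $1/\alpha_i$ plays with payoff $-L$, and after at most $3/\alpha_i$ plays with payoff $-1$.

*Case (i).* Player 2 plays $D$. Player 1 plays each action in $A_1$ until its value is negative. All values remain at most $2$ and every action played has a nonnegative value, so each period costs at most $2\kappa$. The total is at most $2s\kappa/\alpha_1$.

*Case (ii), with $\kappa=\psi_2(2)$.* Here $Q_1^O=0$ always. While the state is not dormant, player 1 has a greedy action other than $O$. She plays it, and player 2 plays $D$. Player 1 receives $-L$ and player 2 receives $0$. There are at most $(s+1)/\alpha_1$ such periods, each of cost at most $\kappa$.

*Case (ii), with $\kappa=\psi_1(2)$.* Let $b\in A_2$ be player 2's action at rest. First $(R,b)$ is played until $Q_1^R<0$. The action $b$ receives $2$ and remains greedy, so this costs at most $3\kappa/\alpha_1$.

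Then, while the state is not dormant, player 2 chooses a greedy action.

- If it belongs to $A_2$, player 1 plays $O$, at cost at most $\kappa$. Player 2's action has a nonnegative value and receives $-L$. There are at most $s/\alpha_2\le s/\alpha_1$ such periods.
- Otherwise player 1 plays a greedy action in $A_1$, which exists because $Q_1^R<0=Q_1^O$. This period has zero cost and strictly lowers the value of that action.

No value on $A_1$ rises, so the procedure ends in a dormant state. Its cost is at most $(s+3)\kappa/\alpha_1\le(2s+2)\kappa/\alpha_1$. □
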